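# Asymptotically optimal level sets for depicting a population of Matérn-type densities

Claude

*Autonomous unpublished manuscript*

**Abstract** Delicado and Vieu proposed to depict a sample of bivariate densities by the $J$ level sets, with common probability contents, from which a density is best predicted. We determine these levels as $J\to\infty$ for a nonparametric class of populations. The densities live on the torus, are uniformly positive and bounded in $C^2$, and their law has a bounded density with respect to that of a Matérn-type Gaussian field of integer order $m\ge4$. The prediction error is governed by the secondary modes and antimodes. If these occur with positive probability, the least mean squared error is asymptotic to $KJ^{-m}$ with $0<K<\infty$, and the optimal contents have a limiting distribution. Both are characterised exactly by a variational formula, and explicitly up to factors depending only on $m$. A rule that fits no regression comes within such a factor of the least error.

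**Keywords** Bivariate Density Representation; Functional Data Analysis; Gaussian Random Field; Optimal Design; Optimal Level Set.

## 1 Introduction

Bivariate densities are commonly drawn through level sets with prescribed probability contents [12]. What such a plot hides depends on the contents chosen. Think of a density with a main peak and a lower one, drawn with $J$ contours. On the slopes, neighbouring contours are about $1/J$ apart, but each summit lies in a blank region of diameter about $J^{-1/2}$. The main summit has content $0$ for every density, so a few extra levels near $0$ fill its blank region. The content of the lower summit changes from one density to the next, and common levels cannot follow it.

Delicado and Vieu [8], continuing [7], defined the best common levels as those minimising the residual variance in the regression of a density on its level sets. They study a cross-validated selector, with the existence of an optimum as an assumption. This leaves open where the optimal levels lie, which features of the population determine them, and how much is lost with $J$ levels. Other work selects contours through their uncertainty [3], for gridded data [9], or by numerical reconstruction of a single field [6]. Interpolation from given contours is studied in [19]. We know of no result identifying the optimal levels, or the optimal regression error, for a nonparametric population.

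This paper answers these questions for large $J$, for Matérn-type populations on the torus (conditions (A.1)–(A.5) below). The optimisation is over all choices of levels and all predictors. The example above turns out to describe the whole leading term: slopes, saddles and global extrema do not contribute to it. In particular, optimal designs spend a vanishing proportion of their levels away from the contents at which secondary extrema occur.

The answer has the power-law form familiar from quantisation [10] and from sampling design for Gaussian processes [15, 16]. Those theories do not apply directly, because level sets are nonlinear observations at locations chosen by the density itself. We first compute the conditional law of a density given its plot, starting from the slope bias at a level crossing found by Kac and Slepian [13]. We then magnify the plot around each extremum. To optimise over all designs we describe them by stationary local patterns, an idea due to Alberti and Müller [1] and Sandier and Serfaty [17].

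Section 2 describes the optimal levels and Section 3 their data-driven choice. Section 4 discusses the scope of the results. The theorems and assumptions are stated in Appendices A and B, and proved in Appendix C.

## 2 Optimal level sets for a population

### 2.1 Some notation

Let $f$ be a random density on $\mathbb T=\mathbb R^2/\mathbb Z^2$, with law $P$, and put $M(t)=\int_{\{f>t\}}f$. A *design* is a set $\alpha=\{\alpha_1<\dots<\alpha_n\}\subset(0,1)$. Its heights, level sets and contours are defined by
$$M(t_j)=\alpha_j,\qquad C_{\alpha_j}=\{f>t_j\},\qquad \Gamma_j=\{f=t_j\}.$$
The *plot* of $f$ is $(C_{\alpha_1},\dots,C_{\alpha_n})$. The heights are not observed.

Let $g=\phi\circ f$, where $\phi$ is a link such as the identity or the logarithm. With $\|\cdot\|$ the $L^2$ norm, put
$$\operatorname{Err}(\alpha)=E\|g-E(g\mid C_{\alpha_1},\dots,C_{\alpha_n})\|^2,\qquad e_J=\inf_{\#\alpha\le J}\operatorname{Err}(\alpha).$$
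No predictor based on $J$ level sets has error below $e_J$. This includes the additive predictors of [8].

A *secondary extremum* is a local maximum or minimum $x$ that is not global. Its content is $a_x=M(f(x))$. Put $\varepsilon_x=1$ for a maximum, $\varepsilon_x=-1$ for a minimum, and
$$\beta_x=f(x)\Big(\frac{2\pi}{\sqrt{\det\nabla^2f(x)}}+\int_{\{f=f(x)\}\setminus\{x\}}\frac{d\ell}{|\nabla f|}\Big),\qquad A_x=-\varepsilon_x\beta_x\nabla^2f(x).$$
By the coarea formula, $\beta_x$ is the derivative of $-M$ at $f(x)$, taken from the side on which small contours surround $x$. Thus $A_x$ is the curvature of the extremum in units of probability content.

### 2.2 The cost of a secondary extremum

Near an extremum the contours look like concentric ellipses. Call *pattern* a locally finite set $\Xi\subset\mathbb R$ that meets every closed interval of some fixed length, its *gap bound*. For a positive definite matrix $A$, let $q_A(y)=y^\top Ay/2$ and let $|A|$ be its largest eigenvalue.

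Let $m$ be the order of the population, as in (A.1). Let $V(A,\Xi)$ be the space of functions $w$ on $\mathbb R^2$ with $\nabla^mw\in L^2$ such that, for every positive $\xi\in\Xi$,
$$w=0\ \text{ and }\ \nabla w=0\ \text{ on }\{q_A=\xi\},\qquad \int_{\{q_A<\xi\}}w=0. \tag{2.1}$$
Define
$$v_{A,\Xi}(y)=\sup\{w(y)^2:\ w\in V(A,\Xi),\ \|\nabla^mw\|\le1\},\qquad T(A,\Xi)=\int_{\mathbb R^2}v_{A,\Xi}.$$
This integrated kriging variance depends on the population only through $m$.

### 2.3 The optimal levels

The population enters through the intensity of its secondary extrema. With $\sigma$ the scale in (A.1), write
$$\sigma^2E\sum_x\phi'(f(x))^2\,\delta_{(a_x,A_x,\varepsilon_x)}=da\;\Theta_a(dA,d\varepsilon).$$
Lemma 5 justifies this disintegration. Put $G(a,\Xi)=\int T(A,\varepsilon\Xi)\,d\Theta_a$ and
$$\kappa_*(a)=\inf_\Xi E\,G(a,\Xi),\qquad \kappa(a)=\int_0^1G(a,\theta+\mathbb Z)\,d\theta,\qquad \kappa_0(a)=\int\frac{|A|^{2-m}}{\det A}\,d\Theta_a .$$
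The infimum is over stationary random patterns of unit intensity with a deterministic gap bound. So $\kappa_*$ is the cost of the best local arrangement of levels, and $\kappa$ is the cost of equal spacing. Both are comparable to the explicit function $\kappa_0$.

For a nonnegative function $k$ on $(0,1)$, let
$$K[k]=\Big(\int_0^1k^{1/(m+1)}\Big)^{m+1},\qquad \lambda[k]=\frac{k^{1/(m+1)}}{\int_0^1k^{1/(m+1)}} .$$
Under (A.1)–(A.5), Theorem 1 shows that $e_J\sim K[\kappa_*]J^{-m}$ and that the optimal levels have limiting density $\lambda[\kappa_*]$.

## 3 Data-driven choice of the levels

### 3.1 Quantile designs

The *quantile design* of a probability density $\lambda$ on $(0,1)$ consists of its quantiles of orders $j/(J+1)$, $1\le j\le J$. Let
$$\lambda_0(a)=\frac1{\pi\sqrt{a(1-a)}}$$
be the arcsine density and $\Lambda_0$ its distribution function. A small arcsine component removes the contribution of the global extrema. When $\lambda$ has such a component, Theorem 3 shows that $J^m\operatorname{Err}\to\int\kappa\lambda^{-m}$.

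### 3.2 The procedure

Suppose that $m$ is known and that $f_1,\dots,f_N$ are independent with law $P$. Fix $\eta\in(0,1)$.

1. List the secondary extrema of all the $f_i$. Give an extremum $x$ of $f_i$ the weight $\phi'(f_i(x))^2|A_x|^{2-m}/\det A_x$.
2. Let $\hat\kappa$ be the weighted histogram of their contents, with $k_N$ equal bins, divided by $N$.
3. Let $\hat\alpha$ be the quantile design of $(1-\eta)\lambda[\hat\kappa]+\eta\lambda_0$. If the list is empty, use $\lambda_0$.

The scale $\sigma$ is not needed. Corollary 4 bounds the loss of efficiency as $N,J\to\infty$, with no relation required between them.

## 4 Conclusions

For the populations considered here, choosing many level sets reduces to a one-dimensional allocation problem for the contents of the secondary extrema. This supports the observation in [8] that useful levels are those which reveal a second mode.

The results are asymptotic and concern exactly known contours. They make no claim about plots with two or three levels, or about estimated densities. We do not decide whether $\kappa_*=\kappa$, that is, whether locally equal spacing gives the best constant. Theorem 1 does not depend on the answer.

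## A Asymptotic theory for Section 2

### Main theoretical result

**Theorem 1** *Assume (A.1)–(A.4).*

*(i) There are constants $0<c_m\le c'_m<\infty$, depending only on $m$, such that $c_m\kappa_0\le\kappa_*\le\kappa\le c_m'\kappa_0$. These functions are integrable.*

*(ii) $\lim_{J\to\infty}J^me_J=K[\kappa_*]$.*

*(iii) If (A.5) also holds, this limit is positive. Moreover, every sequence of designs $\alpha^J$ with at most $J$ levels and $\operatorname{Err}(\alpha^J)/e_J\to1$ satisfies*
$$\frac1J\sum_{a\in\alpha^J}\delta_a\longrightarrow\lambda[\kappa_*](a)\,da\quad\text{weakly}.$$

**Corollary 2** *Assume (A.1)–(A.5). The least number of levels giving error at most $\epsilon$ is asymptotic to $(K[\kappa_*]/\epsilon)^{1/m}$ as $\epsilon\to0$. If a closed set $I$ almost surely contains the contents of all secondary extrema, the designs in Theorem 1(iii) have $o(J)$ levels outside any neighbourhood of $I$.*

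### Commented assumptions

- **(A.1)** $m\ge4$ is an integer, $\sigma>0$, and $\gamma$ is the law of $1+\sigma X$. Here $X=(-\Delta)^{-m/2}\dot W$, where $\dot W$ is white noise on $\mathbb T$ with its mean removed.
- **(A.2)** $P$ has a bounded density with respect to $\gamma$.
- **(A.3)** For some $b,L>0$, $P$ is carried by $\mathcal D=\{f:\int f=1,\ \min f>b,\ \|f\|_{C^2}<L\}$.
- **(A.4)** $\phi\in C^1(0,\infty)$ and $\phi'$ does not vanish.
- **(A.5)** With positive probability, $f$ has a secondary extremum.

The field $X$ has the high-frequency spectrum of a Matérn field of smoothness $m-1$. Its paths are $C^s$ for every $s<m-1$. Condition (A.2) fixes this local roughness, but $P$ need not be Gaussian or stationary.

For example, let $\mu$ be any random density that is uniformly bounded in $C^{2m}$ and independent of $X$, such as a periodic version of the normal mixtures simulated in [8]. By the Cameron–Martin formula, $\mu+\sigma X$ conditioned on any subset of $\mathcal D$ of positive probability satisfies (A.2) and (A.3). The torus serves to exclude boundary effects.

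## B Asymptotic theory for Section 3

**Theorem 3** *Assume (A.1)–(A.4). Let $\lambda_J\to\lambda$ in $L^1$ be probability densities with $\lambda_J\ge\eta\lambda_0$ for some $\eta>0$. The $J$-level quantile designs $\alpha^J$ of $\lambda_J$ satisfy*
$$J^m\operatorname{Err}(\alpha^J)\to\int_0^1\kappa\lambda^{-m}.$$

**Corollary 4** *Assume (A.1)–(A.5), $k_N\to\infty$ and $k_N/N\to0$. As $N,J\to\infty$, the error of $\hat\alpha$ on a new density satisfies*
$$\frac{\operatorname{Err}(\hat\alpha)}{e_J}\le(1-\eta)^{-m}\,\frac{c'_m}{c_m}+o_P(1).$$

## C Proofs

We take $\sigma=1$; in general all Gaussian variances are multiplied by $\sigma^2$. The Cameron–Martin space $H$ of $\gamma$ consists of the zero-mean functions in $H^m(\mathbb T)$, with norm $\|\nabla^mu\|$. We regard $\gamma$ as a measure on $C^2(\mathbb T)$ and put $\gamma_0=\gamma(\cdot\mid\mathcal D)$.

Besides Rice's formula [2, Theorems 6.2 and 6.4] and Whitney's extension [18, Chapter VI], we use three published results.

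**(H)** [11], extending the variance inequality of [5]. Let a probability $\pi$ have a log-concave density with respect to a Gaussian measure $\nu$. After each measure is centred at its own mean, every convex function has no larger expectation under $\pi$ than under $\nu$. We apply this to finite-dimensional marginals and their monotone limits.

**(B)** [4]. Let $\mathbb B$ be the Cameron–Martin unit ball of $\nu$, and $\Phi$ the normal distribution function. If $U+R\mathbb B\subset U'$, then $\Phi^{-1}(\nu(U'))\ge\Phi^{-1}(\nu(U))+R$. If also $\nu(U)\ge\nu(U')/2>0$, it follows that $\nu(U')\ge h(R)$, where $h(R)>0$ for $R>0$ and $h(R)\to1$ as $R\to\infty$. Indeed, $\Phi^{-1}(z)-\Phi^{-1}(z/2)$ is continuous on $(0,1)$ and tends to $0$ at $0$.

**(S)** [14]. There is $\eta_0=\eta_0(m)\in(0,1/2)$ with the following property. Let $w\in H^k$ on a disc of radius $r$, where $2\le k\le m$, and suppose that its zeros are $2\eta_0r$-dense in the disc. Then, with norms on the disc,
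$$\|\nabla^iw\|\le Cr^{k-i}\|\nabla^kw\|\quad(i\le k),\qquad \|\nabla^iw\|_\infty\le Cr^{k-i-1}\|\nabla^kw\|\quad(i\le k-2).$$

### Generic densities

Call $f$ *generic* if it is $C^s$ for all $s<m-1$ and its critical points are nondegenerate with distinct values.

**Lemma 5** *Under $\gamma$, $f$ is almost surely generic, and its number of critical points is integrable. If $Z\subset(0,1)$ is Lebesgue null, then almost surely on $\{f>0\}$ no critical point has content in $Z$. The variables*
$$Y_J=J\int_{\mathbb T}(1+\sqrt J\,|\nabla f|)^{2-2m}$$
*are uniformly integrable.*

*Proof.* The conditional laws of $\gamma$ along finitely many directions in $H$ have Lebesgue densities. Take two directions equal to the coordinate functions on a small disc. Sard's theorem for the $C^1$ map $\nabla f$ then gives nondegeneracy on that disc. A direction equal to $1$ on one disc and $0$ on another separates critical values.

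For the contents, take the direction $\psi_+-\psi_-$, where $\psi_\pm$ are smooth probability densities supported in rational discs. While these discs lie respectively above and below the level of a critical point, its content is affine with slope one along that direction. Countably many choices cover all cases.

Rice's formula gives the integrability of the number of critical points. It also shows that $S=\sum_{\nabla f(x)=0}|\det\nabla^2f(x)|^{-1}$ has mean $p_0$, the density of $\nabla f(x)$ at $0$. Put $c=\int_{\mathbb R^2}(1+|z|)^{2-2m}dz$. Changes of variables give $Y_J\to cS$ almost surely and $EY_J\to cp_0$. By Scheffé's lemma, $Y_J$ converges in $L^1$. ∎

In particular, for each fixed design the heights are almost surely regular values.

### The law of a density given its plot

Fix a design and write $\Gamma=\bigcup_j\Gamma_j$. Let $F$ be the set of $f'\in\mathcal D$ such that, for each $j$, $\int_{C_{\alpha_j}}f'=\alpha_j$ and $\operatorname{sign}(f'-t_j')=\operatorname{sign}(f-t_j)$ for some number $t'_j$. The set $F$ is convex and determined by the plot, and the heights are linear on it. Put
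$$V=\Big\{u\in H:\ u\text{ equals a constant }u_j\text{ on }\Gamma_j,\ \ \nabla u=0\text{ on }\Gamma_j,\ \ \int_{C_{\alpha_j}}u=0,\ \text{ for all }j\Big\}.$$
The gradient condition appears because the contours determine the gradient along them, as Step 1 below shows.

**Lemma 6** *Under $\gamma_0$, the conditional law $\pi$ of $f$ given its plot is almost surely proportional to $1_F\,(\prod_jt_j)\,\nu$, where $\nu$ is a Gaussian measure with Cameron–Martin space $V$.*

*Proof. Step 1: the slopes are determined.* For now, let $t\in\mathbb R^n$ be standard Gaussian and independent of $f\sim\gamma$.

A *chart* is a finite family of closed rational rectangles with sides parallel to the axes. Each carries a label $j$ and an oriented coordinate direction $e$, and all labels are used. Let $O$ be the set of $(f,t)$ such that, on each rectangle, $0<\partial_ef<2L$, with $f<t_j$ on the entry side and $f>t_j$ on the exit side. This set is open and convex. On $O$, the set $\{f=t_j\}$ crosses each rectangle labelled $j$ along an arc. We condition on $O$, discarding charts of probability zero.

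Choose a sequence of segments that cross the rectangles in their directions, lie on distinct lines, and are dense in each rectangle. Let $z_i$ be the point of the arc on segment $i$, let $j(i)$ be its label, and put $\ell_i=\partial_ef(z_i)$. The $z_i$ are almost surely distinct.

At distinct fixed points, $(f(z_i)-t_{j(i)})_{i\le k}$ is a nondegenerate Gaussian vector. Its Jacobian with respect to the points is $\prod\ell_i$. By Rice's formula, the law of $(f,t)$ given $z_1,\dots,z_k$ is therefore proportional to
$$1_O\prod_{i\le k}\ell_i\ \nu_z, \tag{C.1}$$
where $\nu_z$ is the Gaussian law conditioned on the linear equations $f(z_i)=t_{j(i)}$.

The function $\ell\,e^{\ell^2/(8L^2)}$ is log-concave on $(0,2L)$. So (C.1) has a log-concave density with respect to the Gaussian measure proportional to $e^{-\sum\ell_i^2/(8L^2)}\nu_z$. Under that measure the covariance of $(\ell_i)$ is at most $4L^2I$. By (H), an average of $l$ of the $\ell_i$ has conditional variance at most $4L^2/l$.

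Each $\ell_i$ is the $L^2$ limit of such averages, taken over segments converging to segment $i$. Hence it is almost surely a function of the arcs.

*Step 2: conditioning on the arcs.* Given $(z_i,\ell_i)_{i\le k}$, the law (C.1) becomes $\pi_k=\nu_k(\cdot\mid O)$. Here $\nu_k$ is Gaussian with Cameron–Martin space
$$\mathcal W_k=\{(u,c)\in H\oplus\mathbb R^n:\ u(z_i)=c_{j(i)},\ \partial_eu(z_i)=0,\ i\le k\}.$$
By Step 1 and martingale convergence, $\pi_k$ almost surely converges weakly to the law $\pi_\infty$ given the arcs.

For some $\delta>0$, the points at distance more than $\delta$ from $O^c$ have $\pi_\infty$-probability above $1/2$. The same then holds for $\pi_k$ with $k$ large, so (B) bounds $\nu_k(O)$ away from zero.

The centred versions of $\nu_k$ converge weakly to the centred Gaussian measure with space $\mathcal W=\bigcap\mathcal W_k$. As $(\pi_k)$ is tight, some fixed compact set has $\nu_k$-measure bounded below. The means of $\nu_k$ therefore lie in a difference of two compact sets. Along a subsequence, $\nu_k\to\nu_\infty$, a Gaussian measure with space $\mathcal W$.

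Testing against bounded continuous functions that vanish off $O$ gives $\pi_\infty=\nu_\infty(\cdot\mid O)$. The space $\mathcal W$ is defined by $u=c_j$ and $\nabla u=0$ on the arcs labelled $j$.

*Step 3: almost every design.* Let $O'\subset O$ be the event that $f>0$, $t_1>\dots>t_n$, and the arcs make up all of $\Gamma$. On $O'$, the arcs and the plot determine each other. Under $\gamma(df)\,d\alpha$, the density of $(f,t)$ on $O'$ with respect to the law used so far is proportional to
$$e^{|t|^2/2}\prod_j|M'(t_j)|=e^{|t|^2/2}\prod_j\Big(t_j\int_{\Gamma_j}\frac{d\ell}{|\nabla f|}\Big).$$
The integrals are functions of the arcs, by Step 1. The exponential turns $\nu_\infty$ into a multiple of another Gaussian measure: it replaces the squared norm $\|\nabla^mu\|^2+|c|^2$ on $\mathcal W$ by the equivalent one $\|\nabla^mu\|^2$. Finally, conditioning on the linear functionals $\alpha_j=\int_{C_{\alpha_j}}f$ reduces $\mathcal W$ to $V$.

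Call a set $U$ *good for $\alpha$* if, under $\gamma(\cdot\mid U)$, the law given the plot is proportional to $(\prod t_j)\nu$ restricted to the members of $U$ with that plot, for a Gaussian $\nu$ with space $V$. Null sets count as good, and subsets of good sets are good. We have shown that $U_\alpha=\{f:(f,t)\in O'\}$, with $t$ the heights for $\alpha$, is good for almost every $\alpha$.

*Step 4: every design.* Take smooth probability densities $\psi_0,\dots,\psi_n$ from a countable family with one member supported in each rational disc. Put $\psi_\theta=\sum_j\theta_j(\psi_{j-1}-\psi_j)$.

For a chart and a rational $\delta>0$, let $U$ consist of those $f$ with the following property: for every $|\theta|<\delta$, the function $f+\psi_\theta$ belongs to $U_{\alpha+\theta}$, and its plot and heights for $\alpha+\theta$ are those of $f$ for $\alpha$.

Choose $|\theta|<\delta$ for which $U_{\alpha+\theta}$ is good. Translation by $\psi_\theta$ multiplies $\gamma$ by the exponential of a continuous affine functional. Up to a constant, such a factor only translates $\nu$. Hence $U$ is good for $\alpha$. There are countably many such sets $U$.

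*Step 5: removing the charts.* Two members of $\mathcal D$ with the same plot and regular heights lie in a common $U$. To see this, cover the contours by small rectangles and place $\psi_j$ in the region between $\Gamma_j$ and $\Gamma_{j+1}$, with $\psi_0$ above $\Gamma_1$ and $\psi_n$ below $\Gamma_n$.

Each measure $\nu$ fixes $\nabla f|_\Gamma$. So two independent draws from $\pi$ almost surely have the same gradient on $\Gamma$. By the uniform $C^2$ bound, one choice of rectangles, of discs close to the contours, and of $\delta$ works for all members of $F$ with this gradient. They all lie in one good set, and the lemma follows. ∎

### Reduction to a Gaussian variance

A sequence of designs indexed by $J$ is *fine* if it has $n=O(J)$ levels and the increments of $\Lambda_0$ along $0,\alpha_1,\dots,\alpha_n,1$ are $O(1/J)$. Constants may depend on these bounds.

Let $B_0,\dots,B_n$ be the bands cut out by the contours, with $B_j$ between $\Gamma_j$ and $\Gamma_{j+1}$. Let $\mathbb B$ be the unit ball of $V$. With $u_0=u_1$ and $u_{n+1}=u_n$, put
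$$v(x)=\sup_{u\in\mathbb B}u(x)^2,\qquad s_j=\sup_{u\in\mathbb B}|u_j|,\qquad d_j=\sup_{u\in\mathbb B}|u_j-u_{j+1}|.$$
Let $r(x)$ be the least $r\ge1/J$ such that each point of the disc of centre $x$ and radius $r$ is within $\eta_0r$ of $\Gamma$.

**Lemma 7** *Consider a fine sequence, a generic $f\in\mathcal D$ and $J$ large. Each band has area at most $C/J$, and each member of $F$ oscillates by at most $C/J$ on it. For $u\in\mathbb B$,*
$$r\le\frac{C}{\sqrt J+J|\nabla f|},\qquad d_j\le\frac CJ\sup_{\bar B_j}r^{m-2}\le CJ^{-m/2}, \tag{C.2}$$
$$|u-u_j|\le Cr^{m-1}+d_j\ \text{ on }B_j,\qquad |B_j|s_j^2\le C\int_{B_j}r^{2m-2}+2|B_j|d_j^2, \tag{C.3}$$
$$\|\nabla^iu\|_\infty\le CJ^{-(m-1-i)/2}\quad(i=0,1,2). \tag{C.4}$$
*Consequently $J^m\int v\le C(1+Y_J)$.*

*Proof.* The area bound follows from $f>b$. Let $\mu(\rho)$ be the $f$-probability of the $\rho$-neighbourhood of $C_{\alpha_j}$. The isoperimetric inequality gives $\mu'\ge c\sqrt{\mu(1-\mu)}$, so $\Lambda_0(\mu)$ increases at a rate bounded below. Hence $\operatorname{dist}(\Gamma_j,\Gamma_{j+1})\le C/J$. The two extreme bands have area $O(J^{-2})$, so their points are within $C/J$ of $\Gamma$. The oscillation bound follows.

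By the area bound, $\Gamma$ is $CJ^{-1/2}$-dense. Within distance $c|\nabla f(x)|$ of $x$, the derivative of $f$ in the direction of $\nabla f(x)$ is at least $|\nabla f(x)|/2$. There, every segment in this direction of length $C/(J|\nabla f(x)|)$ meets $\Gamma$. These two facts give the bound on $r$.

Apply (S) to $\nabla u$. On the disc defining $r(x)$ we get $|\nabla u|\le Cr(x)^{m-2}$ and $|\nabla^2u|\le Cr(x)^{m-3}$. Integrating along a shortest segment from $\Gamma_j$ to $\Gamma_{j+1}$ bounds $d_j$. Integrating from $x$ to the nearest contour bounds $|u-u_j|$. The remaining estimates follow from $\int_{B_j}u=0$. ∎

Put $X_J=J^m\int\phi'(f)^2v$. By Lemmas 5 and 7, these variables are uniformly integrable under $\gamma_0$ and under $P$.

**Lemma 8** *For a fine sequence, $J^m\operatorname{Err}(\alpha)=E_PX_J+o(1)$.*

*Proof.* Let $p=dP/d\gamma_0$. The conditional law under $P$ is $\pi^P=p\,\pi/\pi(p)$. We first show that $\|\pi^P-\nu\|_{TV}\to0$ in $P$-probability, by removing the factors $\prod t_j$, $1_F$ and $p$ in turn.

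*The heights.* Let $\bar t_j$ be the means of the heights under $\nu(\cdot\mid F)$. Then $|\log\prod(t_j/\bar t_j)|\le S:=b^{-1}\sum|t_j-\bar t_j|$. By (H) and convexity,
$$Ee^S\le\max_jE\exp(ns_j|Z|/b),$$
with $Z$ standard normal. Since $ns_j=O(J^{(3-m)/2})\to0$, we obtain $\|\pi-\nu(\cdot\mid F)\|_{TV}\to0$.

*The restriction to $F$.* Fix a generic $f$. For small $\rho$, a disc of centre $x$ and radius $\rho$ contains either a local maximum of height at least $f(x)$, or a point where $f\ge f(x)+c_f\rho^2$. Indeed, if $|\nabla f(x)|$ exceeds a small multiple of $\rho$, move along the gradient. Otherwise the disc contains a critical point, and unless it is a maximum we can move along a direction of positive curvature. The same applies to $-f$.

It follows that, for every $x$ and $j$, either
$$|f(x)-t_j|\ge c_f\operatorname{dist}(x,\Gamma_j)^2, \tag{C.5}$$
or the value of a secondary extremum lies between $f(x)$ and $t_j$.

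By Lemma 5, all contents of secondary extrema are at distance at least $\delta/J$ from the design, except on an event whose probability tends to $0$ with $\delta$, uniformly in $J$. Off that event, the second alternative gives $|f(x)-t_j|\ge c_f\delta/J$.

Now fix $R$ and let $u\in R\mathbb B$. By (C.4), $\|u\|_{C^2}\to0$, and $|u(x)-u_j|$ is both $o(1)\operatorname{dist}(x,\Gamma_j)^2$ and $o(1/J)$. So for large $J$, adding $u-u_j$ changes no sign of $f-t_j$. Hence $\gamma_0(f+R\mathbb B\subset F)\to1$.

With probability tending to one, the set $\{f':f'+R\mathbb B\subset F\}$ therefore carries at least half of $\nu(F)$, and (B) gives $\nu(F)\ge h(R)$. As $R$ is arbitrary, $\nu(F)\to1$ in probability.

*The density $p$.* Members of $F$ have the same mean on each band, so $F$ has uniform diameter $O(1/J)$. Approximating $p$ in $L^1(\gamma_0)$ by bounded functions that are Lipschitz for the uniform norm gives
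$$E_P\|\pi^P-\pi\|_{TV}\le E_{\gamma_0}|p-\pi(p)|\to0.$$

*Variances.* Let $\bar f$ be the mean of $\pi$. By (H),
$$\pi(\|f-\bar f\|^4)\le3\Big(\int v\Big)^2. \tag{C.6}$$
The conditional variance of $g$ is half the mean of $\|\phi(f)-\phi(f')\|^2$ under $\pi^P\otimes\pi^P$. On $F\times F$ this quantity equals $(1+o(1))\int\phi'(\bar f)^2(f-f')^2$. Under $\nu\otimes\nu$, half the mean of the last integral is $\int\phi'(\bar f)^2v$.

The variable $1/\pi(p)$ is tight under $P$. So total variation convergence, (C.6) and the Cauchy–Schwarz inequality show that $J^m$ times the conditional variance is $X_J+o_P(1)$.

Finally, (C.6) and the uniform integrability of $J^m\int v$ make $J^m\|f-\bar f\|^2$ uniformly integrable under $\gamma_0$, hence under $P$. A multiple of its conditional expectation dominates the scaled conditional variance. We may therefore take expectations. ∎

### The local problem

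Dilation gives $T(A,c\Xi)=c^mT(A,\Xi)$. On a disc of centre $y$ and radius $\rho$, the form $q_A$ oscillates by at least $c(\rho|Ay|+\rho^2|A|)$. For gap bound $1$, (S) therefore applies at radius $C/(|A|^{1/2}+|Ay|)$. With constants depending only on $m$, it gives
$$v_{A,\Xi}(y)\le C(|A|^{1/2}+|Ay|)^{2-2m},\qquad T(A,\Xi)\le c'_m\frac{|A|^{2-m}}{\det A}. \tag{C.7}$$

Levels of an arbitrary design may merge in the limit, so we now allow multiple points. Patterns are viewed as counting measures with the vague topology, and those without multiple points are called *simple*.

Put $W(\xi)=\int_{\{q_A<\xi\}}w$. In elliptic polar coordinates $(\vartheta,q_A)$ we have $W'=c_A\bar w$, where $\bar w$ is the angular mean and $c_A=2\pi/\sqrt{\det A}$. At a point $\xi>0$ of multiplicity $k$, we replace (2.1) by two conditions:

- the derivatives of $w$ of order less than $\min(2k,m)$ vanish on $\{q_A=\xi\}$;
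- the derivatives of $W$ of order less than $\min(3k,m+1)$ vanish at $\xi$.

Order zero is included in both. For $k=1$ this is (2.1), and (C.7) remains valid.

**Lemma 9** *Let $0\notin\Xi$, and let $\Xi_J$ be simple patterns whose positive parts converge to that of $\Xi$. Let $q_J\to q_A$ locally in $C^{m-5/4}$. Each $w$ in a dense subset of $V(A,\Xi)$ is an $H^m$ limit of functions $w_J$ supported in a fixed ellipse $D$, which for all positive $\xi\in\Xi_J$ satisfy*
$$w_J=0\ \text{ and }\ \nabla w_J=0\ \text{ on }D\cap\{q_J=\xi\},\qquad\int_{D\cap\{q_J<\xi\}}w_J=0.$$
*Moreover, $T(A,\cdot)$ is continuous on the patterns that avoid $0$ and have a given gap bound.*

*Proof. A dense subset.* Let $\chi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The function
$$w^R=\chi(q_A/R)\,w+(c_AR)^{-1}\chi'(q_A/R)\,W(q_A)$$
has primitive $\chi(\cdot/R)W$, so it belongs to $V(A,\Xi)$.

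Dilate the annulus $\{R<q_A<2R\}$ to unit size. The ellipses become dense in it, so (S) controls all lower derivatives of $w$ by $\nabla^mw$. It also controls the rescaled primitive, which has a zero there. Hence $\|\nabla^m(w^R-w)\|\le C\|\nabla^mw\|_{L^2(q_A>R/2)}\to0$. We may thus assume that $w$ has compact support in some $D=\{q_A<R'\}$ with $R'\notin\Xi$.

Near each ellipse $\{q_A=\xi\}$, truncate the Fourier series of $w$ in $\vartheta$. Then, in a small neighbourhood of $\xi$, replace each coefficient by its Taylor polynomial of degree $m-1$, using a cutoff. These changes can be made arbitrarily small in $H^m$. They preserve all conditions except $W(\xi)=0$, which we restore by small bumps between the ellipses.

So we may assume that, near each ellipse, $w$ is a polynomial of degree less than $m$ in $z=q_A-\xi$, with coefficients smooth in $\vartheta$.

*Moving the ellipses.* Let $\xi$ have multiplicity $k$. If $2k\ge m$, then $w$ vanishes near this ellipse and needs no change. Otherwise $w=z^{2k}h$ there, with $h$ smooth and $\bar h=O(z^{k-1})$.

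Let $\xi+\zeta_1<\dots<\xi+\zeta_k$ be the points of $\Xi_J$ tending to $\xi$. Write $q_J-\xi-\zeta_i=z+e_i$, so that $e_i\to0$ in $C^{m-5/4}$. Let $\tilde e_i$ be the Whitney extension of the $(m-2)$-jet of $e_i$ from the curve $\{q_J=\xi+\zeta_i\}$, and put $\rho_i=z+\tilde e_i$.

Then $\rho_i$ vanishes on this curve and $\rho_i\to z$ in $C^{m-2}$. With $d$ the distance to the curve, Whitney's estimates give
$$|\rho_i|\le Cd,\qquad|\nabla^{m-1}\tilde e_i|\le o(1)\,d^{-1/4},\qquad|\nabla^m\tilde e_i|\le o(1)\,d^{-5/4}.$$
By Leibniz's rule, $\rho_i^2$ is $C^{m-1}$ across the curve, and the singular terms of $\nabla^m(\rho_i^2)$ are $o(1)d^{-1/4}$. Thus $\rho_i^2\to z^2$ in $H^m$ near the ellipse.

Using a fixed cutoff in $z$, replace $w$ near the ellipse by $(h+p_J(z))\prod_i\rho_i^2$. Here $p_J$ is a polynomial of degree at most $k-2$, equal to zero if $k=1$. The new function and its gradient vanish on all $k$ curves. Since $H^m$ is an algebra, it converges to $w$ provided that $p_J\to0$.

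*The integrals.* We choose $p_J$ to cancel the integrals over the $k-1$ thin rings. In the coordinates $(\vartheta,\zeta)$ with $\zeta=q_J-\xi$, we have $\rho_i/(\zeta-\zeta_i)\to1$ in $C^{m-3}$, and the Jacobian converges in that space too. The integrals are therefore
$$\int_{\zeta_i}^{\zeta_{i+1}}\prod_l(\zeta-\zeta_l)^2\;\mathcal L_J(h+p_J)(\zeta)\,d\zeta,$$
where $\mathcal L_J$ is linear and $\mathcal L_Jh'\to c_A\bar h'$ in $C^{m-3}$ for each smooth function $h'$.

For a continuous function $\varphi$, let $\Pi_J\varphi$ be the polynomial of degree at most $k-2$ with the same $k-1$ weighted integrals. It exists and is unique, because a polynomial whose integrals all vanish has $k-1$ zeros. It also interpolates $\varphi$ at one point of each interval.

As $k-2\le m-3$, Newton's interpolation formula shows that $\Pi_J\mathcal L_Jh'$ tends to the Taylor polynomial of $c_A\bar h'$ of degree $k-2$. Thus $\Pi_J\mathcal L_Jh\to0$, while $\Pi_J\mathcal L_J\to c_AI$ on polynomials of degree at most $k-2$. The equation $\Pi_J\mathcal L_J(h+p_J)=0$ therefore has a solution $p_J\to0$.

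The integrals over the remaining regions of $D$ tend to zero. We cancel them by vanishing multiples of fixed bumps. This proves the first assertion.

*Continuity.* Taking $q_J=q_A$ gives $\liminf v_{A,\Xi_J}\ge v_{A,\Xi}$ pointwise. Conversely, a sequence in the unit balls of $V(A,\Xi_J)$ has a subsequence converging weakly in $H^m_{\rm loc}$. Its Fourier coefficients converge locally in $C^{m-1}$, and its primitives locally in $C^m$.

Near a point of multiplicity $k$, the coefficients have $k$ double zeros and the primitives have $k$ triple zeros. By Rolle's theorem the limit lies in $V(A,\Xi)$. So $v_{A,\Xi_J}\to v_{A,\Xi}$, and (C.7) gives convergence of $T$. Since simple patterns are dense, continuity follows. ∎

### Magnifying the plot

Complete the design by the points of $J^{-1}\mathbb Z$ outside $(0,1)$, obtaining a set $\bar\alpha$. Let $\Xi_J(a)=J(\bar\alpha-a)$. For a fine sequence these patterns have a common gap bound.

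**Lemma 10** *Fix a fine sequence and a generic $f\in\mathcal D$. Suppose that, along a subsequence, $\Xi_J(a_x)\to\Xi_x\not\ni0$ for every secondary extremum $x$. Then*
$$\liminf X_J\ge\sum_x\phi'(f(x))^2\,T(A_x,\varepsilon_x\Xi_x).$$
*If all the $\Xi_x$ are simple, $X_J$ converges to the right side.*

*Proof.* Near $x$, put
$$q_J(y)=\varepsilon_x\beta_xJ\big(f(x)-f(x+y/\sqrt J)\big),\qquad w(y)=J^{(m-1)/2}u(x+y/\sqrt J).$$
The second rescaling preserves $\|\nabla^m\cdot\|$. Since $m-5/4>2$, we have $q_J\to q_{A_x}$ locally in $C^{m-5/4}$. By the definition of $\beta_x$, the values of $q_J$ on the nearby contours converge to the positive points of $\varepsilon_x\Xi_x$.

The functions of Lemma 9, scaled back and extended by zero, belong to $V$. Hence
$$\liminf J^{m-1}v(x+y/\sqrt J)\ge v_{A_x,\varepsilon_x\Xi_x}(y), \tag{C.8}$$
and Fatou's lemma gives the first assertion. The converse takes three steps.

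*The constants $u_j$ are negligible.* By (C.2), $d_j=O(J^{1-m})$ for bands whose heights stay a fixed distance from the critical values. The other bands have arbitrarily small total area, and $d_j=O(J^{-m/2})$ on them. Thus
$$\sum_j|B_j|d_j^2=o(J^{-m}). \tag{C.9}$$

By (C.3), $\sum|B_j|s_j^2\le C_fJ^{-m}$. For large fixed $S$, the bands with contents within $S/J$ of $a_x$ cover an area at least $cS/J$. One of them therefore has $s_j^2\le C_fJ^{1-m}/S$. Their number is bounded in $J$, so their values of $s_j$ differ by $O(J^{-m/2})$. Letting $S\to\infty$ gives
$$s_j=o(J^{-(m-1)/2})\quad\text{whenever }\alpha_j-a_x=O(1/J). \tag{C.10}$$

*Only secondary extrema contribute.* Consider the points within $O(J^{-1/2})$ of a global extremum. The bands there have contents tending to $0$ or $1$, so by fineness their areas are $o(1/J)$. Hence $r=o(J^{-1/2})$ there.

Near a saddle, $|M'(t)|=t\int_{\{f=t\}}|\nabla f|^{-1}d\ell$ tends to infinity as $t$ tends to the saddle value. The nearby bands therefore have height gaps $o(1/J)$, and nondegeneracy again gives $r=o(J^{-1/2})$.

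Let $D_S$ be the union of the discs of radius $S/\sqrt J$ around the secondary extrema. By (C.2) and dominated convergence,
$$\limsup J^m\int_{\mathbb T\setminus D_S}r^{2m-2}\le C_fS^{4-2m}.$$
The same bound holds with $v$ in place of $r^{2m-2}$. This follows from (C.3) and (C.9), with (C.10) used for the bands that meet $D_S$.

*The local limit.* Rescaled elements of $\mathbb B$ are uniformly bounded, by (C.4), so they have weak subsequential limits $w$ in $H^m_{\rm loc}$. On the limiting ellipses $\nabla w=0$, and $w=0$ by (C.10).

The bands with contents within $O(1/J)$ of $a_x$ consist of a part near $x$ and a remote part of area $O(1/J)$. On the remote part $|\nabla f|\ge c_f$, because critical values are distinct. There $u=o(J^{-(m-1)/2})$, by (C.2), (C.3) and (C.10). Since $u$ integrates to zero on every band, $w$ satisfies the integral conditions in (2.1).

For simple $\Xi_x$ we conclude that $w\in V(A_x,\varepsilon_x\Xi_x)$, so (C.8) holds as a limit with equality. Apply bounded convergence on $D_S$, and then let $S\to\infty$. ∎

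**Proposition 11** *Consider a fine sequence, and let $a$ be uniform on $(0,1)$. Every subsequence has a further subsequence along which the law of $(a,\Xi_J(a))$ converges to some $da\,Q_a(d\Xi)$ and $J^{-1}\sum_j\delta_{\alpha_j}$ converges to a measure $\Lambda$. For almost every $a$, the law $Q_a$ is stationary, and its intensity satisfies $\iota(a)\,da\le\Lambda$. Along this subsequence,*
$$\liminf J^m\operatorname{Err}(\alpha)\ge\int_0^1Q_a[G(a,\cdot)]\,da.$$
*If almost every $Q_a$ is carried by simple patterns, $J^m\operatorname{Err}(\alpha)$ converges to the right side.*

*Proof.* The mean number of points of $\Xi_J(a)$ in a bounded interval is bounded, which gives tightness. Translating the pattern by $s$ amounts to translating $a$ by $-s/J$, which gives stationarity. Fatou's lemma, applied to products of nonnegative continuous test functions of $a$ and of the points, gives the bound on $\iota$. By stationarity, the limit patterns almost surely avoid $0$.

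Put $Z_J=\sum_x\phi'(f(x))^2T(A_x,\varepsilon_x\Xi_J(a_x))$. Since $|A_x|^2\ge\det A_x\ge(2\pi b)^2$, (C.7) bounds $Z_J$ by a constant times the number of critical points. For the same reason $\kappa_0$ is integrable.

The function $G(a,\Xi)$ is measurable in $a$, continuous in $\Xi\not\ni0$, and bounded by $C\kappa_0(a)$. As the law of $a$ is fixed, weak convergence extends to such integrands, and
$$E_PZ_J=\int_0^1G(a,\Xi_J(a))\,da\to\int_0^1Q_a[G(a,\cdot)]\,da.$$

The patterns avoiding $0$ form a Polish space in which the laws of $\Xi_J(a)$ converge, so these laws are tight there. By Lemma 5, with probability arbitrarily close to one, uniformly in $J$, all the $\Xi_J(a_x)$ lie in a fixed compact subset. Lemma 10 and the continuity of $T$ then give $(Z_J-X_J)_+\to0$ in probability.

In the simple case, the same argument in the Polish space of simple patterns avoiding $0$ gives $X_J-Z_J\to0$ in probability. Uniform integrability and Lemma 8 finish the proof. ∎

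### Proof of Theorem 1

*Part (i).* The inequality $\kappa_*\le\kappa$ holds by definition, and (C.7) gives $\kappa\le c_m'\kappa_0$.

For the lower bound, let $\Xi$ be stationary with unit intensity, and let $|Ay|\le|A|^{1/2}$. With probability at least $1/2$, no point of $\Xi$ is within $1/4$ of $q_A(y)$. The disc of centre $y$ and radius $|A|^{-1/2}/5$ then meets no ellipse. A zero-mean bump on this disc gives $v_{A,\Xi}(y)\ge c|A|^{1-m}$. These points $y$ fill an area $\pi|A|/\det A$, so $\kappa_*\ge c_m\kappa_0$.

*Two facts about $\kappa_*$.* First, let $Q$ be stationary with intensity $\iota$ and a deterministic gap bound, possibly with multiple points. Then
$$Q[G(a,\cdot)]\ge\kappa_*(a)\,\iota^{-m}. \tag{C.11}$$
For simple patterns this is scaling. In general, move the points by small independent uniform amounts and use Lemma 9.

Second, the infimum defining $\kappa_*$ may be restricted to one countable family of ergodic laws, the same for all $a$. Ergodic laws suffice by the ergodic decomposition, scaling, and Jensen's inequality for $\iota\mapsto\iota^{-m}$. For each integer gap bound, $Q\mapsto Q[G(a,\cdot)]$ is weakly continuous on stationary laws, so a countable dense subset suffices. In particular, $\kappa_*$ is measurable.

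*Lower bound.* Take any designs with at most $J$ levels. Pass to a subsequence along which $J^{-1}\sum\delta_{\alpha_j}\to\Lambda$, and let $\lambda$ be the density of the absolutely continuous part of $\Lambda$.

Adding $\lfloor\eta J\rfloor$ arcsine quantiles makes the sequence fine and does not increase the error. Proposition 11 and (C.11) give the lower bound $\int\kappa_*(\lambda+\eta\lambda_0)^{-m}$. Let $\eta\to0$ and apply Hölder's inequality with $\int\lambda\le1$. With the convention $0/0=0$,
$$\liminf J^m\operatorname{Err}(\alpha)\ge\int\kappa_*\lambda^{-m}\ge K[\kappa_*]. \tag{C.12}$$

*Upper bound.* Let $\lambda_*=\lambda[\kappa_*]$, or $\lambda_*=1$ if $\kappa_*=0$ almost everywhere. Fix $\eta>0$. For each $a$, choose measurably a rational intensity $\iota(a)\in[\lambda_*(a)+\eta,\lambda_*(a)+2\eta]$. Then choose a member of the countable family whose rescaling $Q_a$ to this intensity satisfies $Q_a[G(a,\cdot)]\le\kappa_*(a)\iota(a)^{-m}+\eta$. This gives
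$$\int Q_a[G(a,\cdot)]\,da\le K[\kappa_*]+\eta,\qquad\int\iota\le1+2\eta.$$

The map $a\mapsto Q_a$ takes countably many values. Replace all but finitely many of them by the randomly shifted unit lattice, and approximate the resulting measurable partition by intervals. We may thus assume that $Q_a$ is a step function, at a cost of at most $\eta$ in each integral.

On each interval of constancy, use as levels the points of $J^{-1}\Xi$, where $\Xi$ is a fixed typical realisation of the corresponding ergodic law. On $(0,\delta)\cup(1-\delta,1)$, use instead the points $\Lambda_0^{-1}(j/J)$. This sequence is fine.

By the ergodic theorem, its limiting laws on $[\delta,1-\delta]$ are the $Q_a$, and its number of levels there is asymptotic to $J\int_\delta^{1-\delta}\iota$. On the end intervals the limiting patterns are lattices of intensity $\lambda_0\ge2/\pi$.

For small $\delta$ and large $J$ there are at most $(1+4\eta)J$ levels, and Proposition 11 gives $\limsup J^m\operatorname{Err}\le K[\kappa_*]+3\eta$. Since $e_J$ is nonincreasing and $\eta$ is arbitrary, this and (C.12) prove (ii).

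*Part (iii).* By (A.4), (A.5) and (i), $K[\kappa_*]>0$. For an asymptotically optimal sequence, every subsequential limit $\Lambda$ gives equality in (C.12). Equality in Hölder's inequality forces $\lambda=\lambda[\kappa_*]$. This density has mass one, so $\Lambda$ has no singular part. ∎

### Proof of Corollary 2

The first statement follows by inverting Theorem 1(ii). For the second, $\kappa_*$ vanishes almost everywhere outside $I$, and Theorem 1(iii) applies. ∎

### Proof of Theorem 3

The sequence is fine because $\lambda_J\ge\eta\lambda_0$. By $L^1$ convergence and the continuity of translations in $L^1$, for every $S$,
$$\sup_{|s|\le S}\Big|(J+1)\int_a^{a+s/J}\lambda_J-s\lambda(a)\Big|\to0$$
in measure with respect to $a$. Every limiting law $Q_a$ is therefore carried by the translates of $\lambda(a)^{-1}\mathbb Z$. By stationarity the shift is uniform, so $Q_a[G(a,\cdot)]=\kappa(a)\lambda(a)^{-m}$. Proposition 11 concludes. ∎

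### Proof of Corollary 4

The mean of $\hat\kappa$ is the bin average of $\kappa_0$, which tends to $\kappa_0$ in $L^1$. Let $S$ be the total weight contributed by one density; it is integrable. Truncating at level $R$ and applying the Cauchy–Schwarz inequality gives
$$E\|\hat\kappa-E\hat\kappa\|_1\le R\sqrt{k_N/N}+2E[S;\,S>R].$$
Hence $\hat\kappa\to\kappa_0$ and $\lambda[\hat\kappa]\to\lambda[\kappa_0]$ in $L^1$, in probability. Applying Theorem 3 along almost surely convergent subsequences yields, in probability,
$$J^m\operatorname{Err}(\hat\alpha)\to\int\kappa\,\big((1-\eta)\lambda[\kappa_0]+\eta\lambda_0\big)^{-m}\le(1-\eta)^{-m}c_m'K[\kappa_0].$$
By Theorem 1, $\lim J^me_J\ge c_mK[\kappa_0]>0$, and the result follows. ∎
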